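\documentclass{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\blacksquare$\bigskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The mirror game against a slightly biased opponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mirror game Alice and Bob alternately declare numbers from $[1,2N]$, Alice first. Whoever repeats a number loses, and a game with no repetition is tied. Feige showed that if Bob always picks a uniformly random undeclared number, then a deterministic Alice with $O((\log N)^3)$ bits of memory can tie with probability $1-\frac1N$.

We determine how far this extends to a Bob who is only approximately uniform. Suppose that when $m$ numbers remain, Bob picks each of them with probability between $a/m$ and $b/m$, and that he is otherwise adversarial. For all constants $0\le a<1<b$, the memory that a deterministic Alice needs in order to tie with probability $1-\frac1N$ is $N^{(b-a)/(1+b-a)}$, up to polylogarithmic factors. Feige's strategy, with a larger parameter, attains this bound. The lower bound applies to all deterministic strategies, even if losing probability $(\ln N)^{-6}$ is allowed.
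\end{abstract}

\section{Introduction}

The {\em mirror game} is due to Garg and Schneider~\cite{GS}. Alice moves first, and the players alternately declare numbers from $[1,2N]$. The first player to repeat a number loses. If the numbers run out, the game is tied. Bob can tie with almost no memory, by fixing a matching and answering each number with its partner. A deterministic Alice needs $\Omega(N)$ bits to be sure of a tie~\cite{GS}. Magen and Naor~\cite{MaN} extended this lower bound to a randomized Alice who has no secrets from Bob.

With oracle access to a secret random matching, Alice can tie with probability $1-\frac1N$ using $\tilde O(\sqrt N)$ bits~\cite{GS}. Feige~\cite{F} reduced this to $O((\log N)^3)$ bits when the matching is given as a random list (see also~\cite{MeN}). He also observed that the randomness can come from Bob. Against a Bob who picks uniformly among the undeclared numbers, Alice needs neither an oracle nor coins, and $O((\log N)^3)$ bits still suffice.

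So a deterministic Alice needs polylogarithmic memory against a uniform Bob, and linear memory against an arbitrary one. We ask how uniform Bob has to be.

\begin{definition}
Let $0\le a\le1\le b$. A strategy of Bob is {\em $(a,b)$-biased} if he never repeats a number, and after every history that leaves him $m$ undeclared numbers, he declares each of them with probability at least $a/m$ and at most $b/m$.
\end{definition}

This restriction is in the spirit of Santha--Vazirani sources~\cite{SV}, of smoothed adaptive adversaries~\cite{HRS}, and of streams in almost random order~\cite{GM}. The lower bounds of~\cite{GS,MaN} do not respect it, as there Bob plays inside a chosen set until that set is exhausted. We know of no earlier lower bound against a Bob of bounded bias. Our result is the following.

\begin{theorem}
\label{thm:main}
Fix a constant $C_0$ and let $N$ be sufficiently large. Let $0\le a\le 1\le b$, possibly depending on $N$, satisfy $b-1\le C_0(1-a)$. Put
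\[
w=b-a,\qquad S=\max\{1,(b-1)N\}^{w/(1+w)}.
\]
\begin{enumerate}
\item Alice has a deterministic strategy with $O(S(\log N)^3)$ bits of memory that ties with probability at least $1-\frac1N$ against every $(a,b)$-biased Bob.
\item Suppose that $S\ge(\ln N)^{25}$. Then every deterministic strategy of Alice with at most $S/(\ln N)^{23}$ bits of memory loses with probability greater than $(\ln N)^{-6}$ against some $(a,b)$-biased Bob.
\end{enumerate}
\end{theorem}

Here are two special cases. Both concern a deterministic Alice who must tie with probability $1-\frac1N$, and we ignore polylogarithmic factors.

\begin{description}
\item[Two-sided bias.] For $a=1-\epsilon$ and $b=1+\epsilon$ with constant $\epsilon>0$, the memory is $N^{2\epsilon/(1+2\epsilon)}$. A bias of one percent already costs $N^{1/51}$ bits. If $\epsilon$ may depend on $N$, then polylogarithmic memory suffices if and only if $\epsilon=O(\log\log N/\log N)$.

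\item[One-sided bias.] For $a=0$ and constant $b>1$, the memory is $N^{b/(b+1)}$. This exceeds $\sqrt N$ however close $b$ is to~1. For $a=0$ and $b=1+\epsilon$ with $1/N\le\epsilon\le1/\ln N$, the memory is $\sqrt{\epsilon N}$.
\end{description}

The exponent arises as follows. By the time a fraction $\rho$ of the numbers remains, Bob can shrink a chosen set of matched pairs by any factor between $\rho^b$ and $\rho^a$. With $s$ bits, Alice can identify the survivors of a set if there are about $s$ of them or fewer. Bob therefore slows down the large sets that she tracks, and speeds up the sets of size below $s\rho^{-a}$. This works if $s\rho^{b-a}<1$ and $s<\rho N$. The work lies in carrying this out against an arbitrary strategy, which need not be described by a matching or by tracked sets.

\section{Proof of the main theorem}

Write $\ell=\ln N$ and $\epsilon=b-1$. Implicit constants may depend on $C_0$, and entropies use natural logarithms. A {\em $p$-random} subset includes each element independently with probability $p$.

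After Alice's first move, the game is divided into {\em rounds}, each consisting of a declaration by Bob and Alice's reply. In the lower bound, her reply and her next state may be arbitrary functions of the round number, her $s$-bit state and Bob's declaration. A {\em position} consists of the round number, her state and the set of undeclared numbers.

Given a partial matching on $[1,2N]$, a matched pair is {\em intact} if neither member has been declared. An undeclared number is {\em loose} if it is not in an intact pair. Alice {\em opens} a pair when she declares a member of an intact pair.

\subsection{The upper bound}

The strategy is that of~\cite{F}, and only the analysis is new. Match $2j-1$ with $2j$. Let $P_0$ consist of the first pair, and let $P_i$ consist of the pairs with index in $(2^{i-1},2^i]$. Put $k=C\ell S$ for a large constant $C$. For each $P_i$, Alice keeps a counter and $k$ power sums. These let her list the intact pairs of $P_i$ whenever there are at most $k$ of them~\cite[Lemma~3]{F}. She starts by opening the first pair, and always stores the unique loose number. If Bob declares the loose number, she opens the first intact pair. Otherwise she declares the partner of his number. This takes $O(k\ell^2)$ bits.

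For the analysis, let Alice open the first intact pair even when she cannot find it. The actual strategy fails only if, for some $i$ with $u=2^{i-1}>k$, there is a time at which none of the first $u$ pairs is intact while more than $k$ pairs of $P_i$ are. Fix $i$. Let $m_t=2N-1-2t$ and $\rho_t=m_t/m_0$. Let $T$ be the last $t$ with $u\rho_t^b\ge C_1\ell$ and $m_t\ge k$, where $C_1$ is a large constant and $C$ is much larger. It suffices to show that after $T$ rounds, except with probability $O(N^{-2})$, one of the first $u$ pairs is intact and at most $k$ pairs of $P_i$ are.

We use the following computation. Suppose that a nonnegative integer $Z_t$ drops by one with conditional probability $\pi$, and otherwise stays the same. For $\lambda\in[0,b]$, let $c=2\lambda/m_t$, $y_t=(1-c)y_{t+1}$ and $z=y_{t+1}/(1+y_{t+1})$. Then $y_t=\Theta((m_T/m_t)^\lambda)\,y_T$. Moreover,
\begin{align*}
\E(1+y_{t+1})^{Z_{t+1}}&=(1+y_{t+1})^{Z_t}(1-\pi z),\\
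(1+y_{t+1})^{Z_t}(1-cZ_tz)&\le(1+y_t)^{Z_t},
\end{align*}
where the second line is Bernoulli's inequality.

First let $Z_t$ count those of the first $u$ pairs that are intact or were opened by Alice. Take $\lambda=b$ and $y_T=-\frac12$. As $\pi\le cZ_t$, we get $\E\,2^{-Z_T}\le(1+y_0)^u\le e^{-\Omega(C_1\ell)}$. So $Z_T=\Omega(C_1\ell)$, except with probability $N^{-2}$. Bob declares the loose number with conditional probability at most $b/m_t$ in each round. Hence Alice opens $O(\ell)$ pairs, except with probability $N^{-2}$. For large $C_1$, one of the first $u$ pairs is intact.

Next let $Z_t$ count the intact pairs of $P_i$. If $m_{T+1}<k$ then $Z_T\le k$, so assume that $u\rho_T^b=O(\ell)$. We have $\pi\ge cZ_t-e$ both for $(\lambda,e)=(a,0)$ and for $(\lambda,e)=(b,\epsilon)$. The latter holds because the other numbers have total probability at most $b(m_t-2Z_t)/m_t$. Take $y_T=1/(2b)$. Then $cZ_tz\le\frac12$, so $1-\pi z\le(1-cZ_tz)\exp(2ey_{t+1})$. Iterating and applying Markov's inequality, except with probability $N^{-2}$,
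\[
Z_T=O\Big(\ell+u\rho_T^\lambda+e\sum_{t\le T}(m_T/m_t)^\lambda\Big).
\]
The two choices give $Z_T=O(\ell\rho_T^{-w})$ and $Z_T=O(\ell+\ell\epsilon N\rho_T)$. Since $\min\{\rho^{-w},\epsilon N\rho\}\le S$ for every $\rho>0$, we get $Z_T\le k$. A union bound over $i$ proves part~1 of Theorem~\ref{thm:main}.

\subsection{Finding a matching}

We start the lower bound by showing that Alice nearly follows a matching. The first lemma refines a counting argument used in~\cite{GS} and in~\cite[Claim~4.1]{MaN}.

Consider a position with undeclared set $R$ of size $n$, and let $2t+2l<n$. For a state $\sigma$, let $Q_\sigma$ be the following distribution on $l$ rounds. Alice starts in state $\sigma$, with the round number advanced by $t$. Bob chooses uniformly among the numbers of $R$ that have not been declared in these $l$ rounds. We stop if Alice leaves $R$ or repeats a number.

\begin{lemma}
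\label{lem:restart}
Let $z$ be a sequence of $l$ rounds made of $2l$ distinct numbers of $R$, and let $K$ be a set of $2u$ further numbers of $R$. Let Bob play uniformly from the given position. Consider the event that Alice survives $t$ rounds and reaches state $\sigma$, that $z$ and $K$ are then still undeclared, and that the next $l$ rounds are $z$. Its probability is at most $Q_\sigma(z)(1-2t/n)^u$.
\end{lemma}

\begin{proof}
We may assume that $2(t+l+u)\le n$, and that $z$ agrees with Alice's strategy from $\sigma$. Then $Q_\sigma(z)=\prod_{i<l}(n-2i)^{-1}$. Bob must first avoid $2(l+u)$ given numbers for $t$ rounds. This has probability at most
\[
\prod_{j<t}\frac{n-2j-2(l+u)}{n-2j}=\prod_{i<l+u}\frac{n-2t-2i}{n-2i}.
\]
He must then make $l$ given moves, which has probability $\prod_{i<l}(n-2t-2i)^{-1}$. Multiply the two.
\end{proof}

Call a position {\em paired} if there is a partial matching with the following property. If Bob plays uniformly from this position, then with probability at least $0.99$ Alice ties and every position reached (including the first) has at most $s\ell^{11}$ loose numbers.

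\begin{lemma}
\label{lem:paired}
Suppose that Alice has $s\ge\ell$ bits of memory, and loses with probability at most $\ell^{-6}$ against the uniform Bob. Then against this Bob, with probability at least $\frac12$, she reaches a paired position after $\lceil2N/3\rceil$ rounds.
\end{lemma}

\begin{proof}
Call the first $\lceil N/2\rceil$ rounds the {\em prelude}. Let $\sigma$ be Alice's state after it, let $R$ be the undeclared set, and let $m=|R|$. Let $D_l$ be the set of numbers declared in the next $l$ rounds. Fix a small constant $p\le1/20$. Put $k=\lceil\ell^2\rceil$, and define $q=\Theta(\ell^{-2})$ by $(1-q)^k=1-p$.

A {\em rehearsal} on a set $Z$ restarts Alice from $\sigma$ and feeds her the elements of $Z$ in random order. Elements already declared in the rehearsal are skipped. We stop if she repeats a number or the rounds run out. Let $D(Z)$ consist of $Z$ and her replies. A rehearsal can be run without knowing $R$. It {\em errs} if Alice repeats a number or declares one outside $R$.

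We couple the real game with a rehearsal on a $p$-random set $W\subseteq R$. Such a set, in random order, is the sequence of distinct values among a Poisson number (of mean $-m\ln(1-p)$) of independent uniform draws from $R$. Generate the draws as follows. If $l$ rounds have been played since the prelude, then with probability $2l/m$ draw uniformly from $D_l$, and otherwise take Bob's next declaration. (Use fresh draws if the game is over.) The real game now begins with a rehearsal on $W$. While Alice survives, $W$ is a function of the rounds played and of coins that are independent of the game. The same coupling works with $q$ in place of $p$.

\medskip\noindent{\em Step 1: few undeclared numbers can be inferred.}
A {\em rule} computes a set $K$ from $\sigma$, the $l$ rounds since the prelude, the independent coins, and $c$ bits of advice. For any fixed rule, except with probability $N^{-2}$, the following holds for all advice strings and all $l$ up to which Alice survives:
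\begin{equation}
\label{eq:infer}
K\subseteq R\quad\Longrightarrow\quad|K\setminus D_l|=O(s+c).
\end{equation}
To see this, fix the coins. Apply Lemma~\ref{lem:restart} from the start of the game, with $t=\lceil N/2\rceil$, to the first $2u$ elements of $K\setminus D_l$. Summing over $z$, $\sigma$, the advice and $l$ gives probability at most $N2^{s+c-u}$.

We will use two rules, in Steps 3 and~4. With probability at least $0.8$ the prelude is such that, conditioned on it, Alice loses with probability at most $10\ell^{-6}$ and (\ref{eq:infer}) fails for these rules with probability at most $1/N$. Fix such a prelude. A rehearsal on a $q$-random subset of $R$ then errs with probability $o(q)$.

\medskip\noindent{\em Step 2: most numbers disappear at twice Bob's rate.}
Let $r\in\{q,p\}$ and let $Z$ be an $r$-random subset of $R$. We claim that all but $2s\ell^9$ numbers $y\in R$ satisfy
\begin{equation}
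\label{eq:rate}
1.9\,r\le\Pr[y\in D(Z)]\le2.1\,r.
\end{equation}
Fix $G\subseteq R$ of size $v\ge s\ell^9$, and fix $t$ with $qm/2\le t\le4pm$. Put $h_t=|G\cap D_t|$ and $g_i=h_{t+i}-h_t$. Count Bob's declarations from $G$ in rounds $t+1,\dots,2t$. The conditional probabilities of these declarations sum to
\[
\sum_{i<t}\frac{v-h_t-g_i}{m-2t-2i}\ \text{ in the real game,}\qquad
\sum_{i<t}\frac{v-g_i}{m-2i}\ \text{ under any }Q_{\sigma'}.
\]
Both sums are at most $v$. By Freedman's inequality~\cite{Fr}, a deviation of the count from the sum by more than $\xi$ has probability at most $2\exp(-\xi^2/(2v+2\xi))$. This is at most $2^{-s}N^{-3}$ for some $\xi=O(\sqrt{vs})$. By Lemma~\ref{lem:restart} with $u=0$, summed over the $2^s$ states $\sigma'$, the second estimate also holds in the real game, unless Alice loses or an event of probability $N^{-3}$ occurs. Subtracting the two estimates gives
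\[
\Big|\sum_{i<t}\frac{1}{m-2t-2i}\Big(h_t-\frac{2t(v-g_i)}{m-2i}\Big)\Big|=O(\sqrt{vs}).
\]
So $h_t$ is within $O(\ell^2\sqrt{vs})=o(vt/m)$ of a weighted average of the quantities $2t(v-g_i)/(m-2i)$. As $g_i\ge0$, this gives $h_t\le(1+O(p))2vt/m$. For $t\le2pm$, the same bound at $2t$ gives $g_i=O(pv)$, and hence $h_t=(1\pm O(p))2vt/m$.

Each draw is skipped with probability $O(p)$. So the rehearsal on $Z$ lasts $(1\pm O(p))rm$ rounds, except with probability $o(q)$. Therefore $\E|G\cap D(Z)|=(1\pm O(p))2rv$. For small $p$, it follows that $G$ cannot consist of numbers that all violate the same side of (\ref{eq:rate}). This proves the claim.

\medskip\noindent{\em Step 3: most numbers are triggered by one other number.}
From now on $Z$ is a $(q/p)$-random subset of $W$, and hence a $q$-random subset of $R$. Once $W$ is complete, our first rule outputs
\[
K_1=W\cup\{y:\Pr[y\in D(Z)\mid W]>q/10\}.
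\]
We have $K_1\subseteq R$ unless the rehearsal on $Z$ errs with conditional probability above $q/10$. By Markov's inequality this happens with probability $o(1)$. So by (\ref{eq:infer}), $|K_1\setminus D(W)|=O(s)$ with probability $1-o(1)$. Consequently, all but $O(s)$ numbers $y$ have $\Pr[y\in K_1\setminus D(W)]\le p/2+o(1)$. Call $y\in R$ {\em good} if it satisfies this bound and satisfies (\ref{eq:rate}) for both values of $r$. The set $A$ of the other numbers of $R$ has size $O(s\ell^9)$.

Fix a good $y$, and note that $\Pr[y\in K_1]\le3p$. Let $f(Z)$ be the probability, over the order, that $y\in D(Z\setminus\{y\})$. By (\ref{eq:rate}), $0.9q\le\E f\le1.2q$. Let $\bar f=\E[f\mid W]$. If $\bar f>q/10$ then $y\in K_1$. So Cauchy--Schwarz gives $0.8q\le(3p\,\E\bar f^2)^{1/2}$, and $\E\bar f^2\ge q^2/(5p)$.

We now argue in the style of Friedgut, Kalai and Naor~\cite{FKN}. In the $q$-biased Fourier expansion of $f$, the part of degree one is
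\[
L=\sum_{x\in R}\alpha_x(1_{x\in Z}-q),\qquad\alpha_x=\E[f\mid x\in Z]-\E[f\mid x\notin Z].
\]
Conditioning on $W$ keeps the parts of different degrees orthogonal. It multiplies the squared norm of the part of degree $j$ by $\big(\frac{q(1-p)}{p(1-q)}\big)^j\le(q/p)^j$. Hence
\[
\frac{q^2}{5p}\le(1.2q)^2+\frac qp\,\E L^2+\frac{q^2}{p^2}\cdot1.2q,
\]
and so $q/10\le\E L^2\le\E f^2\le1.2q$. By H\"older's inequality, $\E L^2=\E fL\le(\E f)^{3/4}(\E L^4)^{1/4}$. Thus $\E L^4=\Omega(q)$. On the other hand, $\E L^4\le\max_x\alpha_x^2\cdot\E L^2+3(\E L^2)^2$. So some $|\alpha_x|$ is at least an absolute constant $c_0>0$. As $\alpha_y=0$ and $\alpha_x\ge-\E f/(1-q)=-o(1)$, there is a number $M(y)\in R\setminus\{y\}$ with
\[
\Pr[y\in D(Z\cup\{M(y)\})]\ge c_0.
\]

\medskip\noindent{\em Step 4: the triggers form a matching.}
For $x,y\in[1,2N]$, write $x\to y$ if $\Pr[y\in D(Z\cup\{x\})\mid W]\ge c_0/2$. The set $W$ is distributed as a union of $k$ independent copies of $Z$. So this conditional probability is the conditional expectation of an average of $k$ independent variables in $[0,1]$. By Jensen's inequality it obeys Hoeffding's bound for that average. Thus with probability $1-o(1)$ it is within $c_0/4$ of its mean, for all $x$ and $y$. For $x\in R$ and $y\notin R$, the mean is at most the probability that the rehearsal on $Z$ errs given $x\in Z$, which is $o(1)$. So with probability $1-o(1)$, the set $R$ is closed under $\to$, and $M(y)\to y$ for all good $y$.

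Our second rule receives $A$ as $O(s\ell^{10})$ bits of advice. Once $W$ is complete, it outputs the closure $K_2$ of $A\cup D_l$ under $\to$. By (\ref{eq:infer}), with probability $1-o(1)$ all of the following hold: Alice ties, $W$ is complete within $m/10$ rounds, $M(y)\to y$ for all good $y$, and $|K_2\setminus D_l|=O(s\ell^{10})$ from the completion of $W$ onward. Call this event $\mathcal G$.

Let $A'$ be the set of good $y$ for which $M(y)\in A$ or $M(M(y))\ne y$. Consider $y\in A'$ at the time $W$ is completed, and assume $\mathcal G$. If $M(y)\in A$ then $y\in K_2$. Otherwise $y$, $M(y)$ and $M(M(y))$ are distinct, and $y\in K_2$ if any of them is in $W$. In both cases
\[
\Pr[\mathcal G,\ y\in K_2\setminus D(W)]\ge1-(1-p)^3-2.1p-o(1)\ge p/2.
\]
Summing over $y$ gives $|A'|=O(s\ell^{10})$.

On $R\setminus(A\cup A')$ the map $M$ is a perfect matching, which depends only on the prelude. On $\mathcal G$, after $W$ is complete, every loose number lies in $A\cup A'\cup(K_2\setminus D_l)$. So there are at most $s\ell^{11}$ of them. Since $\lceil N/2\rceil+m/10<2N/3$, Markov's inequality shows that the position after $\lceil2N/3\rceil$ rounds is paired with conditional probability $1-o(1)$.
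\end{proof}

\subsection{Hiding declared pairs among intact ones}

In the next lemma, $Y$ represents the pairs that were declared during some period, and Alice knows little about $Y$. The lemma finds a large {\em pool} $X$ and reveals $Y$ outside it. The members of $Y$ inside the pool are the {\em ghosts}. After the ghosts are mixed with a random sample of the pool, every element of the mixture might be a ghost.

Ghosts play the role of the decoy set in~\cite{MaN}. The resampling step below is borrowed from the planted-model proof of the spread lemma~\cite{MNSZ}.

\begin{lemma}
\label{lem:pool}
Let $|V|=v\le N$, $\ell^{-2}\le\beta\le1/5$ and $d\ge1$. Let $Y$ be a random subset of $V$ whose relative entropy with respect to a $\beta$-random subset is at most $d$. Let $p\le1$ satisfy $pv\ge\ell^6d$. Then there is a finite random variable $\Lambda$, jointly distributed with $Y$, that determines a set $X\subseteq V$ and the set $Y\setminus X$, such that the following hold for $F=Y\cap X$.
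\begin{enumerate}
\item $\E|X|\ge v/40$ and $\E|F|\le pv$.
\item Let $B$ be the union of $F$ with a fresh $p$-random subset of $X$. With probability at least $1-1/N$, every $i\in B$ satisfies $\Pr[i\in F\mid\Lambda,B]=\Omega(\ell^{-5})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\gamma=1/(100\ell)$, $k=\lceil3000\ell^2\rceil$, $h=\lceil64000k\ell\rceil$ and $q=p/(kh)$. Then $q=\Theta(p\ell^{-5})$, $q\le\beta$ and $d=o(qv)$.

A $\beta$-random set can be split at random into disjoint parts $Y_0$ and $F_0$ so that, given $Y_0$, the set $F_0$ is a $q$-random subset of $V\setminus Y_0$. Call this the reference distribution. Apply the same random splitting to our $Y$. The relative entropy of $(Y_0,F_0)$ with respect to the reference is at most $d$. The inequality $\E\,\psi\le d+\ln\E_{\rm ref}\,e^\psi$ gives $\E|Y|\le2\beta v+d\le v/2$ and $\E|F_0|\le2qv+d\le3qv$.

Consider all finite random variables $\Lambda$ that determine $Y_0$, a set $X\subseteq V\setminus Y_0$, and $F_0\setminus X$. For these, $F=F_0\cap X$, so $\E|F|\le3qv\le pv$. Let $B_1$ be the union of $F$ with a fresh $q$-random subset of $X$. Choose $\Lambda$ to maximize
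\[
\Phi=H(F\mid B_1,\Lambda)-\gamma H(F\mid\Lambda)-\frac q{100}\,\E|X|.
\]
The maximum is attained. Indeed, choosing $\Lambda$ amounts to writing the law of $(Y_0,F_0)$ as a mixture of distributions labelled by sets $X$. The admissible labelled distributions form a compact set of finite dimension, and $\Phi$ averages a continuous function on it. So Carath\'eodory's theorem applies. We draw three conclusions from optimality.

\medskip\noindent{\em The pool is large.}
Try $\Lambda=Y_0$ and $X=V\setminus Y_0$. Under the reference, given $Y_0$ and $B_1$, each element of $B_1$ is in $F$ independently with probability $1/(2-q)$. So each possible value of $F$ has conditional probability at most $e^{-|B_1|/2}$. The chain rule for relative entropy now gives
\[
H(F\mid B_1,\Lambda)\ge\E|B_1|/2-d\ge qv/4-d.
\]
Also $H(F)\le\ln(v+1)+\ell\,\E|F|\le4qv\ell$. Hence the maximum of $\Phi$ is at least $qv/6$. For any $\Lambda$ and any $u\in(0,1)$, bounding entropy by cross entropy gives
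\begin{equation}
\label{eq:cross}
H(F\mid B_1,\Lambda)\le\E|F|\,\ln\frac1{1-u}+q\,\E|X|\,\ln\frac1u.
\end{equation}
With $u=1/50$ this yields $qv/6\le0.061\,qv+4q\,\E|X|$. So $\E|X|\ge v/40$.

For the rest of the proof, condition on a value of the optimal $\Lambda$.

\medskip\noindent{\em Every $i\in X$ has $\Pr[i\in F]\ge q/1000$.}
Otherwise, append the bit $1_{i\in F}$ to $\Lambda$ and remove $i$ from $X$. The first term of $\Phi$ drops by at most $H(1_{i\in F}\mid1_{i\in B_1})$. By the one-coordinate version of (\ref{eq:cross}) with $u=0.999$, this is less than $q/100$. The second term does not drop, and the third gains $q/100$. This contradicts optimality.

\medskip\noindent{\em Resampling mixes quickly.}
Let $\Pi$ be a finite random variable that is independent of $B_1$ given $F$. Appending $\Pi$ to $\Lambda$ cannot increase $\Phi$, so $I(\Pi;F\mid B_1)\ge\gamma I(\Pi;F)$. Equivalently,
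\begin{equation}
\label{eq:contract}
I(\Pi;B_1)\le(1-\gamma)I(\Pi;F).
\end{equation}
Define a Markov chain with $F^0=F$. Let $B^t=F^{t-1}\cup W^t$, where $W^t$ is a fresh $q$-random subset of $X$. Draw $F^t$ from the law of $F$ given $B_1=B^t$. The sequence $F^0,B^1,F^1,\dots,B^k,F^k$ has the same law as its reversal. Applying (\ref{eq:contract}) at each step, with $\Pi=F^0$, gives $I(F^0;F^k)\le N(1-\gamma)^k\le N^{-20}$.

\medskip
Now fix $i\in X$. Since $q\ge1/N$, Pinsker's and Markov's inequalities show that $\Pr[i\in F^k\mid F]\ge q/2000$, except with probability $N^{-4}$ over $F$.

Run $h$ conditionally independent copies of the chain from the same $F$. As $khq=p$, we can realize $B$ as the union of $F$, all the sets $W^t$ of all copies, and one more independent random set. For any one copy, $B$ is the union of $B^1,\dots,B^k$ with a set independent of that copy. By reversibility, $(F^k,B)$ has the same law as $(F,B)$.

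For copy number $c$, let $g_c$ be the probability that $i\in F^k$, given $F$ and the sets $W^t\setminus\{i\}$ of that copy. Let $\bar g$ be the average of the $g_c$. The equality of laws gives
\[
\pi:=\Pr[i\in F\mid B\setminus\{i\}]=\E[\bar g\mid B\setminus\{i\}].
\]
Given $F$, the $g_c$ are independent and have mean $\Pr[i\in F^k\mid F]$. If $i\notin F$ then they lie in $[0,kq]$. By the Chernoff bound, the event ``$i\in F$ or $\bar g\ge q/4000$'' has probability at least $1-2N^{-4}$. So except with probability $4N^{-4}$, it has conditional probability at least $\frac12$ given $B\setminus\{i\}$. In that case
\[
2\pi=\E[1_{i\in F}+\bar g\mid B\setminus\{i\}]\ge q/8000.
\]
If $i\in B$, then $\Pr[i\in F\mid B]=\pi/(\pi+(1-\pi)p)$, which is $\Omega(q/p)=\Omega(\ell^{-5})$. Take a union bound over $i$.
\end{proof}

\subsection{The lower bound}

We now prove part~2 of Theorem~\ref{thm:main}. Bob applies Lemma~\ref{lem:pool} in $O(\ell)$ successive phases, each time to the pairs not yet placed in a pool. A similar shrinking over logarithmically many steps is used by Stoeckl~\cite{St} for missing item finding.

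\medskip
\begin{proof}
We may assume that $s=\lfloor S/\ell^{23}\rfloor$. The uniform Bob is $(a,b)$-biased, so we may also assume the hypothesis of Lemma~\ref{lem:paired}. Bob plays uniformly for $\lceil2N/3\rceil$ rounds, which leaves at least $N/2$ numbers. It suffices to give a strategy that wins from a paired position with probability $\delta=\Omega(\ell^{-5})$. Fix such a position and its matching. Put
\begin{gather*}
\rho=(\epsilon N)^{-1/(1+w)},\qquad T=\tfrac12\ln(1/\rho),\qquad r=\lceil100\ell\rceil,\\
\eta=\epsilon/\ell,\qquad a'=a(1+\eta),\qquad b'=b(1-\eta),\\
s_1=s\ell^{11},\qquad d=s\ell^{13},\qquad\Delta=S/\ell^3.
\end{gather*}
Then $S=\rho^{-w}=\epsilon N\rho$ and $\Delta\ge\ell^7d$. The assumption $\epsilon\le C_0(1-a)$ gives $a'\le1\le b'$. Since $\eta T=O(1)$, we have $\rho^{b'-a'}=O(1/S)$.

\medskip\noindent{\em Bob's strategy.}
We use continuous time $t\in[-1,T]$. Each undeclared number has a {\em weight}, and Bob declares it at a rate equal to its weight. Alice replies instantly. The interval $[-1,0]$ is divided into $r$ equal {\em phases}, in which all weights are~1. The interval $[0,T]$ is the {\em final stage}. At time $T$, or earlier if he {\em halts}, Bob switches to uniform play.

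Bob maintains a {\em reserve}, which initially consists of all intact pairs. At the end of phase $j$ he may move some pairs to a pool $X_j$. The pool may also contain a set $F_j$ of ghosts, which are pairs that have in fact been fully declared.

All his bookkeeping refers to a {\em shadow game}. In it, ghosts are reinstated as intact pairs that Bob never touches, and Alice may open them without losing. The shadow game follows the real game until Alice declares a member of a ghost, at which point she has lost the real game.

We implement the rates by clocks. When the clock of an intact pair rings, Bob declares a random member of the pair. Loose numbers and reserve pairs get fresh exponential clocks in each phase and in the final stage. Each non-ghost pair of $X_j$ gets a single clock when the pool is formed. The {\em schedule} of $X_j$ lists the pairs whose clocks ring by time $T$, with their times and chosen members. Let $B_j$ be the set of pairs of $X_j$ missing from the schedule, so that $F_j\subseteq B_j$. Bob never looks at future rings.

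Suppose that phase $j$ starts with a reserve of $v_j$ pairs. At its end Bob does the following.

\begin{enumerate}
\item He forms the {\em summary} of the phase. It consists of the round number, Alice's state, the set of loose numbers, and the list of pairs that she opened during the phase.

\item Let $V$ be the set of pairs from the reserve at the start of the phase that Alice did not open and that have no loose member. Let $Y\subseteq V$ consist of those whose clocks rang. The pairs in $Y$ are fully declared, and those in $V\setminus Y$ are intact.

\item If $v_j\rho^{a'}<\Delta$, no pool is formed. He puts $\Lambda_j=Y$, and the new reserve is $V\setminus Y$.

\item Otherwise, let $\lambda_j\in[a',1]$ be the largest $\lambda\le1$ with $v_j\rho^\lambda\ge\Delta$, and put $p_j=e^{-2(r-j)/r}\rho^{\lambda_j}$. The {\em record} at this time consists of the earlier summaries, the earlier $\Lambda_i$, and the scheduled rings so far. He applies Lemma~\ref{lem:pool}, with $p=p_j$, to the law of $Y$ given the record and the summary. He then samples $\Lambda_j$ given the actual $Y$. This defines $X_j$ and $F_j$. The new reserve is $V\setminus(Y\cup X_j)$.
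\end{enumerate}

In the final stage, members of intact non-ghost pairs of $X_j$ have weight $\lambda_j$. Loose numbers and members of reserve pairs are called {\em fast}, and have weight $b'$. Thus each non-ghost pair of $X_j$ is in $B_j$ independently with probability $p_j$. Call a number {\em irregular} if it is fast, or belongs to an intact pair (possibly a ghost) of a pool with $\lambda_j<1$.

Let $m$ denote $2N-1$ minus twice the number of rounds played, and let $c_1>0$ be a small constant. Bob halts as soon as one of the following occurs.
\begin{enumerate}
\item[(a)] Alice loses the shadow game.
\item[(b)] $m<c_1Ne^{-2t}$.
\item[(c)] A phase ends with more than $s_1$ loose numbers, or Alice opened more than $3s_1$ pairs in it.
\item[(d)] The summary of a phase has probability below $e^{-d}$ given the record. (A phase in which (a), (b) or (c) occurs has the special summary $\bot$.)
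\item[(e)] At time 0 the reserve has at least $\Delta\rho^{-a'}$ pairs.
\item[(f)] In the final stage, more than $\eta m/b$ numbers are irregular.
\end{enumerate}

\medskip\noindent{\em The strategy is well defined and $(a,b)$-biased.}
The record determines the shadow position and the reserve at the start of phase $j$. Given the record, the phase depends only on fresh clocks. The set of reserve pairs that ring is $\beta$-random, with $\beta=1-e^{-2/r}$. By (d), conditioning on the summary gives $Y$ relative entropy at most $d$. By (c), $|V|\ge v_j-4s_1\ge v_j/2$ whenever a pool is formed. So $p_j|V|=\Omega(\Delta)$, and Lemma~\ref{lem:pool} applies.

All weights lie in $[a',b']$. By (f), the average weight of an undeclared number lies in $[1-\eta,1+\eta]$. So at every moment each undeclared number has a share between $a/m$ and $b/m$ of the total weight. Given the history, Bob's next move is a mixture of such distributions.

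\medskip\noindent{\em Critical openings are risky.}
Call an opening {\em critical} if Alice opens a pair of some $B_j$ after phase $j$. Exactly one of the following events occurs.
\begin{description}
\item[$E_1$:] Bob halts by time 0.
\item[$E_2$:] $E_1$ fails, and there is a critical opening before Bob halts and by time $T$.
\item[$E_3$:] $E_1$ and $E_2$ fail, and Bob halts in the final stage.
\item[$E_4$:] Time $T$ is reached with no halting and no critical opening.
\end{description}
Put $\phi=\Pr[E_2]$. Let $\mathcal R$ consist of all summaries, all $\Lambda_j$, the entire schedules, and the clocks of the fast numbers in the final stage. Then $\mathcal R$ determines whether $E_2$ occurs. When it does, $\mathcal R$ also identifies a pair that was opened critically.

The law of $F_j$ given $\mathcal R$ is the posterior in part~2 of Lemma~\ref{lem:pool}. There are three things to check. First, given the record at phase $j$, the rest of the earlier schedules is independent of that phase. Second, given $\Lambda_j$ and $B_j$, the times and members in the schedule of $X_j$ are independent of $F_j$. Third, every later part of $\mathcal R$ is generated from the earlier parts and fresh randomness, because the shadow game does not distinguish ghosts from other unscheduled pairs.

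So except with probability $r/N$, every pair in every $B_j$ is a ghost with probability $\Omega(\ell^{-5})$ given $\mathcal R$. If Alice opens a ghost, she loses the real game. Hence
\begin{equation}
\label{eq:risk}
\delta\ge\Omega(\ell^{-5})\,(\phi-r/N).
\end{equation}

\medskip\noindent{\em Bob rarely halts early.}
Consider (b) first, for as long as the two games agree. Bob declares at total rate at most $(1+\eta)m$. So $(m+1)/2$ dominates the number of survivors among $\lceil N/4\rceil$ particles that die independently at rate $2(1+\eta)$. Their expected number at time $t$ is $\Omega(Ne^{-2t})$, and $Ne^{-2T}=S/\epsilon$ tends to infinity. By Doob's $L^2$ inequality, with probability $1-o(1)$ the number of survivors stays above half its expectation throughout. So for small $c_1$, condition (b) has probability $o(1)$ in this period.

Until time 0 the real game is played by a uniform Bob. The position is paired, so with probability at least $0.99$ Alice survives and there are never more than $s_1$ loose numbers. On this event the two games agree. Bob declares loose numbers at rate at most $s_1$, and so does it at most $2s_1$ times, except with probability $o(1)$. A round changes the number of loose numbers by
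\[
2\cdot1_{\text{Alice opens a pair}}-2\cdot1_{\text{Bob declares a loose number}}.
\]
Hence Alice opens at most $3s_1$ pairs in any phase. This handles (a) and (c).

There are $e^{O(s_1\ell)}\le e^d/N$ possible summaries, so (d) has probability at most $r/N$. If (e) occurs then every phase formed a pool. Each such phase multiplies the expected size of the reserve by at most $39/40$. So (e) has probability at most $N(39/40)^r=o(1)$. In total, $\Pr[E_1]\le0.01+o(1)$.

\medskip\noindent{\em The fast numbers run out.}
Suppose that the final stage starts with no critical opening so far. (Otherwise, set all the variables below to zero.) Let $\zeta$ be the first time at which Bob halts, a critical opening occurs, or $T$ is reached. Let $K_t$ be the number of fast numbers. Then $K_0\le s_1+2\Delta\rho^{-a'}\le3\Delta\rho^{-a'}$.

The number $K_t$ is odd, because the total number of undeclared numbers is odd and the ones that are not fast come in pairs. This is where it matters that Alice moved first. A round changes $K_t$ by
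\[
2\cdot1_{\text{Alice opens a pool pair}}-2\cdot1_{\text{Bob declares a fast number}}.
\]
Use this formula also for a round in which Alice loses the shadow game. Then $K_t\ge1$ unless she has lost, and $K_t\ge-1$ always.

Let $t_1,t_2,\dots$ be the times up to $\zeta$ in the final stage at which Alice opens a pool pair. We work in the filtration that contains the past, the ghosts, and whether each opening so far was critical. An opening at time $t$ in pool $j$ is critical with conditional probability at least $e^{-2\lambda_j(T-t)}\ge e^{-2(T-t)}$. At most one opening up to $\zeta$ is critical, and therefore
\begin{equation}
\label{eq:open}
\E\sum_ie^{-2(T-t_i)}\le\phi.
\end{equation}
Bob declares fast numbers at rate $b'K_t$. So for $\lambda\in\{1,b'\}$, the process
\begin{equation}
\label{eq:super}
e^{-2\lambda(T-t)}K_t-2\sum_{t_i\le t}e^{-2\lambda(T-t_i)},
\end{equation}
stopped at $\zeta$, is a supermartingale. Take $\lambda=b'$. At time $\zeta$ the first term is at least 1 on $E_4$. It is negative only if Alice has lost, and even then it is at least $-1$. With (\ref{eq:open}) we get
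\[
\Pr[E_4]-\delta\le3\Delta\rho^{b'-a'}+2\phi=o(1)+2\phi.
\]

It remains to bound the probability of (f). Take $\lambda=1$ in (\ref{eq:super}), and note that $\rho K_0\le3\Delta$. By optional stopping, for any $h>0$, the probability that $e^{-2(T-t)}K_t$ reaches $h$ by time $\zeta$ is at most $(3\Delta+3)/h$.

A pool with $\lambda_j<1$ has $v_j\rho^{\lambda_j}=\Delta$. Its expected number of ghosts is at most $p_jv_j\le\Delta$. Its number of intact non-ghost pairs, multiplied by $e^{-2\lambda_j(T-t)}$, is a nonnegative supermartingale that starts at no more than $\Delta$. Sum these over the pools and apply the maximal inequality. Altogether, the probability that the number of irregular numbers ever exceeds $he^{2(T-t)}$ by time $\zeta$ is $O(r\Delta/h)$.

Take $h=c_1\eta N\rho/b=\Theta(S/\ell)$. Unless (b) occurs, $he^{2(T-t)}\le\eta m/b$. So halting at time $\zeta$ because of (b) or (f) has probability $o(1)+O(1/\ell)$. Halting because of (a) means that Alice has lost. Thus $\Pr[E_3]\le\delta+o(1)$.

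\medskip
Adding up the four events gives $1\le0.01+3\phi+2\delta+o(1)$. Together with (\ref{eq:risk}), this implies $\delta=\Omega(\ell^{-5})$. Hence Alice loses the whole game with probability at least $\delta/2$, which exceeds $\ell^{-6}$.
\end{proof}

\section{Discussion}

The lower bound requires Bob to know Alice's strategy, and his own strategy is not computationally efficient. We have not tried to optimize the powers of $\ln N$. We end with three related settings.

\begin{description}
\item[Public randomness.] Part~2 of Theorem~\ref{thm:main} applies to every fixing of a random string. So an auxiliary matching or list does not help Alice if Bob can read it too.

\item[Private coins.] The lower bound does need Alice to have no secrets. For constant $b$, private coins bring the memory down to $O((\log N)^4)$, with no oracle. The $\ell_0$-sampler of~\cite{JST} uses $O((\log N)^3)$ bits, including its seed, and finds a nonzero coordinate of a streamed vector with probability $1-N^{-2}$. Alice follows a fixed matching, and keeps $O(\log N)$ independent samplers for the indicator vector of the intact pairs. Whenever Bob declares the loose number, she uses a new sampler to find a pair to open. An unused sampler has not influenced the game, so its guarantee applies. As in the proof of part~1, $O(\log N)$ samplers are enough, except with probability $N^{-2}$. Thus against a Bob of constant bias, with tying probability $1-\frac1N$, deterministic strategies need polynomial memory while randomized ones need only polylogarithmic memory.

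\item[Constant losing probability.] Our Bob is guaranteed to win only with probability greater than $(\ln N)^{-6}$. This is more than the $\frac1N$ allowed in~\cite{GS,F}, but it is not a constant. The loss comes from Lemma~\ref{lem:pool}, in which ghosts make up only a polylogarithmically small fraction of $B$. We expect the same exponent to hold when Alice is only required to tie with probability $\frac23$, but we have not proved this.
\end{description}

\end{document}
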